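# Does the optimal slice of a VWAP trade lag behind volume?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the correlation between volatility and volume delays the optimal static execution of a VWAP order, as Konishi (2002) concluded. We assume that there are no scheduled auctions and that, within each day, price variance accrues in proportion to volume. Volume profiles are averaged across days with daily variance as the weight. The net lag behind this volume curve is then zero for every volume process. More precisely, a buy-only schedule is optimal in some such market if and only if its cumulative lead over the curve is non-negative throughout the day and zero at the close. Simply following the curve gives at most three times the optimal mean squared error. Under Konishi's monotonicity assumption, which we prove for stationary markets, the sharp factor is 2 for a divisible order and $1+\sqrt3$ for an order in whole lots. In the same model, the estimator behind the reported lag shows a net lag whenever volume shares are random, although there is none.

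*JEL classification:* G12; G24

*Keywords:* VWAP trade; Optimal trade execution; Volume clock; Majorization

## 1. Introduction

A VWAP trade is an order whose execution price is judged against the volume-weighted average price of the day. A broker who fixes the schedule before the open must guess how the day's volume will be distributed, and the usual guess is the historical volume curve. This paper asks in which direction, and by how much, the broker should depart from that curve because busy moments are also volatile ones.

Konishi (2002) formulated this problem. He showed that the expected volume curve is optimal when volatility is unrelated to volume, and that a volatility-weighted expectation replaces it otherwise. He then concluded that a positive correlation makes the optimal schedule lag behind the curve. This conclusion rests on estimates from ten Tokyo stocks and on an informal argument that a surge in volume predicts more volume to come. He also assumed that the weighted expectation is monotone in time, and checked this on the same data.

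Later studies took other directions. McCulloch and Kazakov (2007) add price drift and a mean–variance objective. Białkowski et al. (2008) forecast intraday volume. Guéant and Royer (2014), Frei and Westray (2015), and Busseti and Boyd (2015) introduce trading costs or dynamic control, and Kato (2015) allows volume to be correlated with returns. To our knowledge, neither the sign nor the value of Konishi's correction has been determined for general volume processes.

We determine both in the model that motivates the correction, namely Clark's (1973) model in which volume is the clock of the price process. We exclude scheduled auctions, but otherwise allow any volume process. The volume curve is the variance-weighted average of daily profiles. There are four findings.

First, the unconstrained optimum leads the curve by half the derivative of the variance of the market's cumulative volume share. That variance vanishes at the open and at the close, so leads and lags cancel. Under the buy-only constraint, every lag is preceded by at least as much lead, and there is no further restriction on which schedules can be optimal.

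Second, ignoring the correction at most triples the mean squared error. Under the monotonicity assumption, the sharp factors are 2 for a divisible order and $1+\sqrt3$ for whole lots.

Third, two conclusions survive without Clark's model. The monotonicity assumption holds in every stationary market. In every market that is statistically symmetric about midday, a lag at one time is matched by an equal lead at the mirror time.

Fourth, in Clark's model Konishi's estimator has a bias in the direction of a lag, which we compute exactly.

Several tools are borrowed. We use the convex minorant construction of isotonic regression (Barlow et al., 1972) and the extreme point theorem of Kleiner et al. (2021). Our formula for whole lots is a version of the classical formula for the Cramér–von Mises statistic. The factor 2 parallels the perception–distortion bound of Blau and Michaeli (2018) and Freirich et al. (2021).

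Section 2 sets up the model. Section 3 characterizes the optimal schedules and bounds the cost of following the curve. Section 4 treats general volatility and the estimator, and Section 5 concludes.

## 2. Formulation of optimal slicing on the volume clock

Let $V(t)$, $0\le t\le T$, be accumulated market volume. It is non-decreasing and right-continuous, with $V(0)=0<V(T)$. The day's *profile* is $F(t)=V(t)/V(T)$.

A *schedule* is a deterministic non-decreasing function $y:(0,T)\to[0,1]$, the fraction of the order bought by time $t$. The amounts $y(0+)$ and $1-y(T-)$ are bought at the open and at the close. Konishi's $X$ and $x$ are our $1-F$ and $1-y$. We neglect market impact and the trader's own contribution to volume.

**Assumption 1.** The price is $P(t)=P(0)+\sqrt S\,B(F(t))$. The daily variance $S$ is positive and integrable, and $B$ is a standard Brownian motion independent of $(S,V)$.

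Clark's model is the case $S=cV(T)$, in which instantaneous variance is perfectly correlated with the trading rate. We allow any joint law of $S$ and $V$. A jump of $F$, called a *burst*, represents very fast trading along the corresponding piece of the Brownian path. The market and trader averages are therefore

$$\mathrm{VWAP}=P(0)+\sqrt S\int_0^1B(u)\,du,\qquad \mathrm{vwap}=\int_{[0,T]}P(t)\,dy(t).$$

Write $\hat E[Z]=E[SZ]/E[S]$, and let $\hat P$, $\widehat{\mathrm{Var}}$ and $\widehat{\mathrm{Cov}}$ refer to this weighting of days. The *volume curve* is

$$m(t)=\hat E[F(t)].$$

In Clark's model $m(t)=E[V(t)]/E[V(T)]$. It coincides with the unweighted curve $f(t)=E[F(t)]$ whenever $S$ is uncorrelated with the profile.

**Assumption 2.** The curve $m$ is continuous and strictly increasing.

This excludes scheduled auctions, but not bursts at random times. From now on we use $m$ as the clock unless stated otherwise, so that $T=1$ and $m(t)=t$. A schedule *leads* where $y(t)>t$ and *lags* where $y(t)<t$.

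Let $Q(u)=\inf\{t:F(t)\ge u\}$ be the time at which the market completes the fraction $u$ of its volume. Let $U$ be uniform on $(0,1)$ and independent of the market, and put $\tau=Q(U)$. Since

$$\{\tau\le t\}=\{U\le F(t)\},\tag{1}$$

$\tau$ is also uniform under $\hat P$. Appendix A shows that the normalized error is

$$R(y)=\frac{E[(\mathrm{VWAP}-\mathrm{vwap})^2]}{E[S]}=\hat E[(U-y(\tau))^2].\tag{2}$$

Without the buy-only constraint, (2) is minimized by $z(t)=\hat E[U\mid\tau=t]$. If $F$ is absolutely continuous, instantaneous variance is $\sigma(t)^2=SF'(t)$, and

$$z(t)=\frac{E[\sigma(t)^2F(t)]}{E[\sigma(t)^2]}.\tag{3}$$

This is Konishi's solution. The next proposition evaluates it in terms of the dispersion of the profile,

$$D(t)=\widehat{\mathrm{Var}}(F(t)).$$

**Proposition 1.** *Under Assumptions 1 and 2, $D$ is Lipschitz, $D(0)=D(1)=0$, and*

$$z(t)=t+\tfrac12D'(t)\quad\text{a.e.},\tag{4}$$

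$$R(y)=\int_0^1D\,dt-\frac14\int_0^1(D')^2dt+\int_0^1(y-z)^2dt.\tag{5}$$

*The optimal schedule is unique up to null sets and equals $y^*=K'/2$, where $K$ is the greatest convex minorant of $G(t)=t^2+D(t)$.*

*If the order consists of $n$ equal lots bought at times $t_1\le\dots\le t_n$, then, with $q_k=(k-\frac12)/n$,*

$$R=\frac1{12n^2}+\frac1n\sum_{k=1}^n\left[(t_k-q_k)^2+D(t_k)\right].\tag{6}$$

*Optimal times are obtained by minimizing each term separately. The resulting schedule is within $1/(2n)$ of $y^*$ almost everywhere.*

**Proof.** See Appendix A.

By (4), the unconstrained optimum leads while uncertainty about the market's progress is growing, and lags while it is shrinking. By (6), each lot is drawn toward times at which that progress is more predictable.

## 3. Derivation of optimal strategy: volume-clock case

### 3.1. Which schedules can be optimal

**Proposition 2.** *Fix a continuous, strictly increasing volume curve $m$. A schedule $y$ is optimal in some market that satisfies Assumption 1 and has this curve if and only if, in calendar time,*

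$$\int_0^t(y-m)\,dm\ge0\quad\text{for all }t,\qquad\int_0^T(y-m)\,dm=0.\tag{7}$$

*Such a market can be chosen with constant $S$ and $V(T)$, and with $z=y$. In any market satisfying Assumptions 1 and 2, $y^*=m$ only if the profile is deterministic.*

**Proof.** See Appendix B.

Thus the optimal schedule cannot lag all day. Whenever the profile is random, it is strictly ahead for part of the day.

The informal argument for a lag overlooks that a surge at time $t$ is informative about earlier volume as well as later volume. It also raises the day's total. These effects cancel exactly the one that the argument retains.

Measured against the unweighted curve $f$, the net lag is, by (7),

$$\int(f-y^*)\,dm=-\frac1{E[S]}\int\mathrm{Cov}(S,F(t))\,dm(t).\tag{8}$$

A net lag behind $f$ is therefore possible, but only if volatile *days* tend to have late volume. If they tend to have early volume, there is a net lead. The co-movement of volatility and volume within the day contributes nothing to (8).

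### 3.2. The cost of following the volume curve

Konishi's monotonicity assumption reads as follows in our notation.

**Assumption 3.** The function $z$ is non-decreasing.

It is equivalent to $K=G$, and Section 4.1 gives a sufficient condition. For whole lots, *following the curve* means buying lot $k$ when $m(t)=q_k$. This is Konishi's rule for the uncorrelated case, applied to $m$.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold.*

(i) *Always $R(m)\le3R(y^*)$. The constant 3 cannot be replaced by any number below $(3+\sqrt5)/2\approx2.618$.*

(ii) *Under Assumption 3, $R(m)\le2R(y^*)$, and equality is attained.*

(iii) *Under Assumption 3, following the curve with $n$ lots gives at most $1+\sqrt3$ times the error of the best $n$-lot schedule. Equality is attained for every even $n$.*

**Proof.** See Appendix C.

For a divisible order under Assumption 3, the correction can thus reduce the root mean squared error by at most $1-1/\sqrt2\approx29\%$, however erratic volume may be.

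The extreme case is a market whose entire volume arrives in one burst at a uniform time. Following the curve gives $R=1/6$. The optimal schedule buys half at the open and half at the close, and gives $R=1/12$. By (2), this two-trade schedule has error exactly $1/12$ in every market of Section 2.

## 4. Other sources of a lag

### 4.1. General case: variance is not proportional to volume

In this subsection we drop Assumptions 1 and 2 and use calendar time. Let $V(t)=\int_0^t\lambda(s)\,ds$ with $\lambda>0$. Let $dP=\sigma\,dB$ with $\sigma>0$, where $B$ is independent of $(\sigma,\lambda)$. Assume that $E[\sigma(t)^2]$ is finite and integrable. Put

$$S=\int_0^T\sigma^2ds,\qquad H(t)=\frac1S\int_0^t\sigma^2ds,\qquad h(t)=\hat E[H(t)].$$

Thus $H$ is the day's variance profile and $h$ is its average. By Konishi's Eq. (3), the optimal schedule $y^*$ is the projection of the function $z$ in (3) onto the non-decreasing functions in $L^2(dh)$.

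**Proposition 4.** *In this setting:*

(i) *If $(\sigma,\lambda)$ is the restriction of a stationary process on the real line with locally integrable $\lambda$, possibly after a deterministic change of clock, then Assumption 3 holds.*

(ii) *If the law of $(\sigma,\lambda)$ is invariant under $t\mapsto T-t$, then for almost every $t$,*

$$y^*(T-t)-f(T-t)=-\{y^*(t)-f(t)\}.$$

(iii) *In all cases,*

$$\int_0^T(h-y^*)\,dh=\hat E\int_0^T(H-F)\,dH.$$

**Proof.** See Appendix D.

Part (ii) applies, for example, when log volume is a stationary Gaussian process plus a symmetric U-shaped pattern and volatility is any function of current volume. Volume can then be highly persistent and highly correlated with volatility, yet the schedule cannot lag all day.

Part (iii) identifies what does produce a net lag behind $h$. Price variance must tend to arrive *earlier* in the day than volume. The right-hand side is the mean signed area between the two profiles, and it changes sign when time is reversed.

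### 4.2. Estimation from periods of fixed length

Return to Assumptions 1 and 2 and divide the day into $J$ periods. Let $s_j$ be the share of volume in period $j$, let $\Delta P_j$ be the price change, and let $X_j=s_j+\dots+s_J$.

Konishi estimates the optimal remaining fraction by the ratio of the sample means of $\Delta P_j^2X_j$ and $\Delta P_j^2$. Leaving aside the overnight return that he includes in the first period, its population value is

$$\xi_j=\frac{E[\Delta P_j^2X_j]}{E[\Delta P_j^2]}.$$

A value above the mean remaining volume indicates a lag.

**Proposition 5.** *Under Assumptions 1 and 2,*

$$\sum_{j=1}^J\hat E[s_j]\,\bigl(\xi_j-\hat E[X_j]\bigr)=\frac12\sum_{j=1}^J\widehat{\mathrm{Var}}(s_j).\tag{9}$$

*If $X_j$ is replaced by $X_j-s_j/2$ throughout, the left-hand side is zero, and $\xi_j$ equals the average of $1-z$ over period $j$.*

**Proof.** See Appendix D.

The estimator counts all of a period's volume as coming after that period's price change. It therefore builds in the ordering that Proposition 4(iii) identifies as the cause of a lag. The bias (9) is positive whenever the shares are random, whatever their autocorrelation. We have not re-examined the Tokyo data, and do not claim that this bias explains all of the lag found there.

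### 4.3. Numerical example: gamma volume

Let $V$ be a gamma process whose shape parameter over the whole day is $\alpha$, and let $S=cV(1)$. The profile is then the gamma bridge used by Frei and Westray (2015). It is independent of $S$, so $m=f$. With $\theta=1/(1+\alpha)$, we have $D(t)=\theta t(1-t)$. Proposition 1 gives

$$y^*(t)=\frac\theta2+(1-\theta)t,\qquad R(m)=\frac\theta6,\qquad R(y^*)=\frac\theta6-\frac{\theta^2}{12}.$$

The trader buys $\theta/2$ at the open, $\theta/2$ at the close, and the rest along the curve. The schedule leads all morning and lags all afternoon.

With $J$ equal periods, $\mathrm{Var}(s_j)=\theta(J-1)/J^2$ and $\mathrm{Cov}(s_i,s_j)=-\theta/J^2$ for $i\ne j$. Hence $\xi_j-E[X_j]=\theta(j-1)/J$, which is never negative. Table 1 compares this with the true lag.

**Table 1.** Lag in percent of the order, for $J=9$ and $\theta=0.09$

| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
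|---|---|---|---|---|---|---|---|---|---|
| Estimator | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Optimal schedule (period average) | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 |

## 5. Conclusion

When price variance accrues with volume and there are no scheduled auctions, the optimal static VWAP schedule has no net lag behind the variance-weighted volume curve. It is a mean-preserving contraction of that curve, and every such contraction can occur. Following the curve loses only a bounded factor, which we have found exactly under Assumption 3. A genuine net lag requires variance to precede volume within the day or, for the unweighted curve, volatile days to have late volume.

We have not determined the best constant without Assumption 3; it lies between $(3+\sqrt5)/2$ and 3. Auctions, market impact, and dependence between signed returns and volume are outside our analysis.

## Appendix A. Proof of Eq. (2) and Proposition 1

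Condition on $(S,V)$. Since $B(F(t))=\int_0^11\{Q(u)\le t\}\,dB(u)$ and $\int_0^1B(u)\,du=\int_0^1(1-u)\,dB(u)$,

$$\mathrm{VWAP}-\mathrm{vwap}=\sqrt S\int_0^1\{y(Q(u)-)-u\}\,dB(u).$$

The integrand is deterministic under this conditioning, so the Itô isometry applies. This gives (2). Left limits do not matter because $\tau$ has no atoms.

By (1),

$$\int_0^tz\,ds=\hat E[U;\tau\le t]=\tfrac12\hat E[F(t)^2]=\tfrac12G(t).$$

Since $0\le z\le1$, $G$ and $D$ are Lipschitz, and (4) follows. Also $D(0)=D(1)=0$ because $F(0)=0$ and $F(1)=1$.

Use (2) to define $R$ for every square-integrable function. Orthogonality gives $R(y)=R(z)+\int(y-z)^2$. Moreover,

$$R(m)=\tfrac23-2\int_0^1tz\,dt=-\int_0^1tD'\,dt=\int_0^1D\,dt.$$

Hence $R(z)=\int D-\frac14\int(D')^2$, which proves (5).

The function $t^2$ is a convex minorant of $G$. Therefore

$$t^2\le K(t)\le G(t),\quad\text{with equality at }t=0,1.\tag{A.1}$$

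It follows that $y^*=K'/2$ is non-decreasing with values in $[0,1]$. The function $K$ is affine on each component of $\{G>K\}$, so $\int(G-K)\,dy^*=0$. For any schedule $y$, integration by parts gives

$$\int_0^1(z-y^*)(y-y^*)\,dt=-\frac12\int(G-K)\,dy\le0.$$

Thus $R(y)\ge R(y^*)+\int(y-y^*)^2$, proving optimality and uniqueness.

For $n$ lots, $y=n^{-1}\sum_k1_{[t_k,1]}$, and

$$2\int yz\,dt=1-\frac1n\sum_kG(t_k),\qquad\int y^2dt=1-\frac2n\sum_kq_kt_k.$$

Substitute these in $R=\frac13-2\int yz+\int y^2$ and use $n^{-1}\sum q_k^2=\frac13-\frac1{12n^2}$. This gives (6).

Suppose that $t$ and $t'$ minimize $G(s)-2qs$ and $G(s)-2q's$, where $q<q'$. Adding the two optimality inequalities gives $t\le t'$. The separate minimizers in (6) are therefore correctly ordered.

Finally, a minimizer $t_k$ of $G(s)-2q_ks$ also minimizes its convex minorant $K(s)-2q_ks$. Hence $y^*\le q_k$ before $t_k$ and $y^*\ge q_k$ after it. This gives the bound $1/(2n)$. □

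## Appendix B. Proof of Proposition 2

We work on the clock $m$. Since

$$2\int_0^t(y^*(s)-s)\,ds=K(t)-t^2,$$

necessity follows from (A.1). If $y^*=m$, then $K=t^2$ is affine on no interval. The set $\{G>K\}$ is then empty, so $D=0$.

For sufficiency, let $\mathcal I$ be a countable family of disjoint open intervals in $(0,1)$. Let $y_{\mathcal I}(t)$ equal $(a+b)/2$ on each $(a,b)\in\mathcal I$, and $t$ elsewhere. We use Proposition 1 and Theorem 1 of Kleiner et al. (2021), applied to the identity function:

> The non-decreasing functions satisfying (7) form a compact convex subset of $L^1(0,1)$ whose extreme points are the functions $y_{\mathcal I}$. Each of its members is the mean of a probability measure on those extreme points.

Given $\mathcal I$, draw $\omega$ uniformly from $(0,1)$ and define a profile as follows. Outside the intervals, set $F(t)=t$. On $(a,b)\in\mathcal I$, set $F(t)=a$ before time $a+\omega(b-a)$ and $F(t)=b$ from that time on. Then $E[F(t)]=t$, and the variance of $F(t)$ is

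$$D_{\mathcal I}(t)=\begin{cases}(t-a)(b-t),&t\in(a,b)\in\mathcal I,\\0,&\text{otherwise.}\end{cases}$$

Direct integration shows that $D_{\mathcal I}(t)=2\int_0^t(y_{\mathcal I}(s)-s)\,ds$.

Now let $y$ satisfy (7). Draw $\mathcal I$ from a measure representing $y$, then draw the profile as above, and take $S=V(1)=1$. The construction is measurable, since the intervals are the flat pieces of $y_{\mathcal I}$. Every component market has mean profile $t$, so

$$D(t)=E[D_{\mathcal I}(t)]=2\int_0^t(y(s)-s)\,ds.$$

By (4), $z=y$. Hence $y$ is optimal. □

## Appendix C. Proof of Proposition 3

*Step 1: upper bounds in (i) and (ii).* Write $y=y^*$. By (5),

$$R(m)=R(y)+\int_0^1(t-y)^2dt+2\int_0^1(t-y)(y-z)\,dt.\tag{C.1}$$

We show that each of the last two terms is at most $R(y)$.

Since $U$ and $\tau$ are both uniform, (4) gives

$$R(y)-\int_0^1(t-y)^2dt=-2\hat E[(U-\tau)y(\tau)]=-\int_0^1D'y\,dt=\int D\,dy\ge0.$$

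This bounds the first term. Under Assumption 3 we have $y=z$, so the second term vanishes and (ii) follows. The one-burst market of Section 3.2, which is the case $\mathcal I=\{(0,1)\}$ of Appendix B, gives equality.

In general, let $I_j$ be the components of $\{G>K\}$, and let $c_j$ be their midpoints. Outside them, $z=y$ almost everywhere. On $I_j$, the schedule $y$ is a constant $y_j$, and $\int_{I_j}(z-y_j)\,dt=0$. The last term in (C.1) is therefore $\sum_jC_j$, where

$$C_j=-2\hat E[(\tau-c_j)(U-y_j);\ \tau\in I_j].$$

On a given day, $\{u:Q(u)\in I_j\}$ is an interval. Let $\Delta_j$ be its length and $u_j$ its midpoint. Then $\hat E[\Delta_j]=|I_j|$. Since $Q$ is non-decreasing, the integral of $(Q(u)-c_j)(u-u_j)$ over this interval is non-negative. Hence

$$\begin{aligned}
C_j&\le-2\hat E[(\tau-c_j)(u_j-y_j);\ \tau\in I_j]\\
&\le\frac{|I_j|^3}{12}+\hat E[\Delta_j(u_j-y_j)^2]\\
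&\le\hat E\left[\frac{\Delta_j^3}{12}+\Delta_j(u_j-y_j)^2\right]\\
&=\hat E[(U-y_j)^2;\ \tau\in I_j].
\end{aligned}$$

The second line uses $-2ab\le a^2+b^2$ and the uniform law of $\tau$. The third uses Jensen's inequality. Summing gives $\sum_jC_j\le R(y)$, so $R(m)\le3R(y)$.

*Step 2: lower bound in (i).* Rescale volume levels from $[0,1]$ to $[-1,1]$, which does not affect ratios of errors. Let $\gamma=(\sqrt5-1)/2$, let calendar time run over $[-1-\gamma/2,\,1+\gamma/2]$, and let $S$ be constant.

Draw $\omega$ uniformly from $(-\frac12,\frac12)$. The levels in $[\gamma\omega-\frac12,\gamma\omega+\frac12]$ trade in one burst at time $-\omega$. Each lower level $u$ trades at time $u-\gamma/2$, and each higher level at time $u+\gamma/2$. The mean level $m$ is continuous and strictly increasing, and $m(t)=t$ for $|t|\le\frac12$.

Consider the schedule equal to $t+\gamma/2$ for $t<-\frac12$, to $0$ for $|t|\le\frac12$, and to $t-\gamma/2$ for $t>\frac12$. It is non-decreasing and makes no error outside the burst. Its error is

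$$E\int_{\gamma\omega-1/2}^{\gamma\omega+1/2}u^2du=\frac{1+\gamma^2}{12}.$$

The error of $m$ during the burst alone is

$$E\int_{\gamma\omega-1/2}^{\gamma\omega+1/2}(u+\omega)^2du=\frac{1+(1+\gamma)^2}{12}.$$

The ratio of the second quantity to the first is $(3+\sqrt5)/2$.

*Step 3: reduction of (iii) to one interval.* Under Assumption 3, $z=y^*$ satisfies (7). By Appendix B, $D=E[D_{\mathcal I}]$ for some random family $\mathcal I$.

By (6), the error of following the curve is affine in $D$. The optimal error is concave in $D$, being a minimum of affine functions. It therefore suffices to treat $D=D_{\mathcal I}$.

Multiply all lengths by $n$, so that the points $q_k$ have unit spacing, and multiply errors by $n^3$. A point outside the intervals contributes $1/12$ to both errors.

Consider a point $q$ in an interval of length $\ell$, at distance $d$ from the nearer endpoint. It contributes $\frac1{12}+d(\ell-d)$ when the curve is followed. The function $(t-q)^2+D_{\mathcal I}(t)$ is affine on the interval and at least $d^2$ outside it. The optimal contribution is therefore $\frac1{12}+d^2$. We must show, for the points in each interval, that

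$$\sum\left\{d(\ell-2d)-\sqrt3\left(d^2+\tfrac1{12}\right)\right\}\le0.\tag{C.2}$$

*Step 4: proof of (C.2).* Suppose that the interval contains $j\ge1$ points, and let $r=\lfloor j/2\rfloor$. Let $p,p'\in(0,1]$ be the distances of the first and last points from the adjacent endpoints.

For $1\le i\le r$, pair the $i$th point from the left with the $i$th from the right. Their distances to the nearer endpoints are $d_i=p+i-1$ and $d_i'=p'+i-1$. With $g_i=j+1-2i$, we have $\ell=d_i+d_i'+g_i$, and so

$$d_i(\ell-2d_i)+d_i'(\ell-2d_i')=g_i(d_i+d_i')-(d_i-d_i')^2\le g_i(d_i+d_i').$$

Let $\bar d$ be the mean of $d_1,\dots,d_r$. Since $g_i$ decreases and $d_i$ increases, Chebyshev's sum inequality gives $\sum g_id_i\le r(j-r)\bar d$. Also $\sum(d_i^2+\frac1{12})=r(\bar d^2+r^2/12)$. Maximizing over $\bar d$ yields

$$\sum_{i=1}^r\left\{g_id_i-\sqrt3\left(d_i^2+\tfrac1{12}\right)\right\}\le\frac{r\{(j-r)^2-r^2\}}{4\sqrt3}.\tag{C.3}$$

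The same bound holds for the $d_i'$. If $j$ is even, the right-hand side is zero, and (C.2) follows.

If $j$ is odd, the middle point has distance $d_0\ge r$ and satisfies $\ell-2d_0=|p-p'|\le1$. It contributes at most $d_0-\sqrt3(d_0^2+\frac1{12})$. This expression is never positive, which settles $r=0$. It is decreasing for $d_0\ge1$. For $r\ge1$, the left-hand side of (C.2) is therefore at most

$$\frac{r(2r+1)}{2\sqrt3}+r-\sqrt3\left(r^2+\tfrac1{12}\right)=\frac{-2r^2+(\frac12+\sqrt3)r-\frac14}{\sqrt3}.$$

This is negative at $r=1$, because $\sqrt3<7/4$, and it decreases thereafter. This proves (C.2).

For even $n$, group the points into consecutive pairs. Enclose each pair in an interval with $p=p'=1/\sqrt{12}$. These intervals are disjoint and lie within the trading day, and each gives equality in (C.2). The corresponding market of Appendix B satisfies Assumption 3 and attains $1+\sqrt3$. □

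## Appendix D. Proofs of Propositions 4 and 5

*Proposition 4(i).* Shifting time by $t$ in (3) and using stationarity gives

$$z(t)=\frac1{E[\sigma(0)^2]}\,E\left[\sigma(0)^2\,\frac{\int_{-t}^0\lambda\,ds}{\int_{-t}^0\lambda\,ds+\int_0^{T-t}\lambda\,ds}\right].$$

As $t$ increases, the first integral in the denominator grows and the second shrinks. The fraction is therefore non-decreasing on every path.

A deterministic change of clock multiplies $\sigma^2$ and $\lambda$ by the same deterministic factor. It only reparametrizes $z$, and so preserves monotonicity.

*Proposition 4(ii).* Time reversal replaces $F(t)$ by $1-F(T-t)$. Hence $f(T-t)=1-f(t)$ and $z(T-t)=1-z(t)$, and the measure $dh$ is symmetric. It follows that $1-y^*(T-t)$ is also a projection of $z$ onto the non-decreasing functions. By uniqueness it equals $y^*(t)$ almost everywhere.

*Proposition 4(iii).* The projection preserves the $dh$-mean, since adding a constant preserves monotonicity. By (3),

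$$\int y^*dh=\int z\,dh=\frac{E\int F\sigma^2dt}{E[S]}=\hat E\int F\,dH.$$

Subtract this from $\int h\,dh=\frac12=\int H\,dH$. □

*Proposition 5.* Assumption 1 gives $E[\Delta P_j^2\mid S,V]=Ss_j$, so $\xi_j=\hat E[s_jX_j]/\hat E[s_j]$. The left-hand side of (9) is therefore

$$\sum_{j\le i}\widehat{\mathrm{Cov}}(s_j,s_i)=\frac12\widehat{\mathrm{Var}}\Bigl(\sum_js_j\Bigr)+\frac12\sum_j\widehat{\mathrm{Var}}(s_j).$$

The first term vanishes because the shares sum to one. Replacing $X_j$ by $X_j-s_j/2$ removes the second term.

Finally, if period $j$ is $(a,b]$, then $\hat E[s_j]=b-a$, and

$$\hat E[s_j(X_j-s_j/2)]=\hat E\int_{F(a)}^{F(b)}(1-u)\,du=\int_a^b(1-z)\,dt.\qquad\square$$
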